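# Thin Margins in PU Learning: Trading Positive Data, Unlabeled Data and Time under Truncated Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a linear classifier in $\mathbb R^d$ from $n$ positive and $m$ unlabeled instances, when the data are Gaussian with an empty positive margin of known width $\tau\le 1/100$. Let $\bar n=\max(n,d)$. We give a re-training algorithm that runs in time $T\cdot\mathrm{poly}(n,m,d)$ and has recovery error $\tilde O(d/m)$ once, up to logarithms, $m\gtrsim d/\tau$ and

$$\bar n\, m\, T^{1/(d-1)}\gtrsim d^2/\tau^2 .$$

We then prove two lower bounds. The first applies when $\bar n\le cd/\tau$ and the learner reads the unlabeled data through $T$ statistical queries, at the accuracy that $m$ samples support. If the product is below $cd^2/\tau^2$, the error is $\Omega(d/\bar n)$, which the positive data nearly attain alone. The second assumes that Learning With Errors is hard and that $n,m,1/\tau$ are polynomial in $d$. Then every polynomial-time learner has error $\Omega(d/\bar n)$ if $\bar nm\le cd^{3/2}/(\tau^2\sqrt{\log d})$.

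## 1 Introduction

In PU learning a classifier is trained on positive and unlabeled instances, without labeled negatives. Some methods treat the unlabeled data as noisy negatives and correct the resulting bias (Elkan and Noto 2008). Others guess labels for the unlabeled data and re-train on them.

Gong et al. (2018) proposed that re-training works because of a *positive margin*: positive instances keep a distance $\tau$ from the decision boundary. They studied a Gaussian with this margin removed, and stated geometric convergence of their PMPU algorithm when $\tau$ exceeds a universal constant.

How thin can the margin be before unlabeled data stop helping? We show that the answer depends on computation. Let $\bar n=\max(n,d)$, suppose $m\ge\bar n$, and ignore logarithms. Exhaustive search can use a margin as thin as $d/m$. Re-training in polynomial time works down to

$$\tau\approx d/\sqrt{\bar n m},$$

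the geometric mean of $d/\bar n$ and $d/m$. No statistical query (SQ) learner with polynomially many queries goes below this value. If Learning With Errors (LWE) is hard and the parameters are polynomial in $d$, no polynomial-time learner goes below it by more than a factor $d^{1/4}$.

Earlier theory for PU learning includes PAC guarantees and risk bounds (Denis 1998; Niu et al. 2016). Recent work treats halfspace-truncated Gaussians (Liu et al. 2026) and imperfect unlabeled data (Diakonikolas et al. 2026). In semi-supervised learning, Oymak and Gulcu (2020) showed that a margin helps self-training. Ohzeki (2015) found a phase transition in a margin model by the replica method, and Azar and Nadler (2024) gave low-degree evidence of a trade-off between labeled and unlabeled data for sparse mixtures.

The closest lower bounds are quadratic SQ gaps for halfspaces with label noise (Diakonikolas et al. 2023) and for noiseless regression with an inlier fraction $\alpha$ (Diakonikolas et al. 2025). The latter bound is $\tilde\Omega(\sqrt d/\alpha^2)$, against algorithms that use $d/\alpha^2$ samples. Both works concern a single data source and restricted models of computation. We know of no earlier computational lower bound for the positive margin model.

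Our contributions, all for the truncated Gaussian model with $\tau\le1/100$, are the following.

- An algorithm that trades positive data, unlabeled data and time through the product $\bar n\,m\,T^{1/(d-1)}$ (Theorem 1).
- An SQ lower bound on the same product, for $\bar n\le cd/\tau$. It has the full dependence on $d$, loses no logarithm, and covers every query budget (Theorem 2).
- A lower bound for all polynomial-time learners under LWE. For polynomial parameters it has the same dependence on $\bar n$, $m$ and $\tau$, and loses a factor $\sqrt{d\log d}$ (Theorem 3).

Section 2 fixes the model and Section 3 describes the algorithm. Section 4 states the results and Section 5 concludes. The appendix contains the proofs.

## 2 Background and Notation

Let $G=N(0,I_d)$, and let $\phi$ be the standard normal density. Throughout, $d\ge13$, $D=d-1$, $n,m\ge1$ and $0<\tau\le1/100$. For a unit vector $w$ define

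$$S_w=\{x:0<\langle w,x\rangle<\tau\},\qquad Q_w=G(\cdot\mid x\notin S_w),\qquad P_w=G(\cdot\mid\langle w,x\rangle\ge\tau).$$

The normalizers $Z=1-G(S_w)\ge0.99$ and $p=G(\langle w,x\rangle\ge\tau)\ge0.49$ do not depend on $w$.

The learner knows $\tau$. It receives $n$ instances from $P_{w^*}$ and $m$ from $Q_{w^*}$, all independent. Its recovery error is $\|\hat w-w^*\|$. This is the model of Gong et al. (2018) with no noise inside the margin.

We put $L=\log(nmd/\tau)$ and write $Qf$ for the mean of $f$ under $Q$. The letters $c,C$ denote positive universal constants. As usual, algorithms handle real numbers to polynomially many bits, and we suppress the exponentially small rounding errors.

**SQ learners.** An $(M,T)$-learner, with $T\ge2$, sees the positive instances in full and has unlimited computation. In place of unlabeled instances, it makes at most $T$ adaptive queries $f:\mathbb R^d\to[0,1]$ to the oracle VSTAT$(M)$ of Feldman et al. (2017). With $a=Q_{w^*}f$, a *valid* answer is any number within

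$$\max\{1/M,\ \sqrt{a(1-a)/M}\}$$

of $a$. Bernstein's inequality answers $T$ fixed queries from $O(M\log T)$ samples, so $M\log T$ plays the role of $m$.

**Assumption 1 (LWE).** *Let $q=q(k)$ be a polynomially bounded prime, and let $\alpha\in(0,1)$ satisfy $\alpha q>2\sqrt k$. Let $h$ be uniform in $\mathbb Z_q^k$. Consider polynomially many pairs $(b,\langle b,h\rangle/q+e \bmod 1)$, with independent uniform $b\in\mathbb Z_q^k$ and $e\sim N(0,\alpha^2/2\pi)$. Polynomial-size circuits distinguish these from uniform pairs with advantage only $k^{-\omega(1)}$.*

Regev (2009) gave a quantum reduction to this problem from approximating worst-case lattice problems within polynomial factors.

## 3 PU Learning with a Thin Positive Margin

We first describe the intuition. Suppose the current classifier $v$ is at angle $\rho\gg\tau$ from $w^*$. Seen along $v$, the empty slab is smeared over a band of width $\rho$. The band holds about $m\rho$ instances, and its density is lowered by a fraction $\tau/\rho$. Estimating $d$ coordinates from so weak a signal takes $d(\rho/\tau)^2$ instances, so progress requires $m\approx d\rho/\tau^2$.

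The first round is therefore the expensive one. The positive data provide $\rho\approx d/\bar n$, and trying $T$ starting points divides $\rho$ by $T^{1/D}$.

**Re-training.** Let $\lambda_\tau=\tau\phi(\tau)/Z$. Given a unit vector $v$, a radius $\rho$ and a batch of $b$ unlabeled instances, put $y_i=\langle v,x_i\rangle$ and

$$v'=v+\frac1{\lambda_\tau b}\sum_{i=1}^b y_i\,\mathbf 1\{|y_i|\le2\tau+4\rho\}\,(x_i-y_iv).\tag{1}$$

Let $J$ be the least integer with $2^{-J}\rho\le\tau/(20\sqrt L)$. The procedure Retrain$(v,\rho,X)$ splits $X$ into $J$ equal batches. For each batch it applies (1), normalizes, and halves $\rho$. The normalized fresh-batch iteration follows PMPU. The shrinking band is the localization idea used by Awasthi, Balcan, and Long (2017).

**Algorithm 1.**

1. Set aside one positive instance $x_+$. Split the unlabeled data into equal parts $X^1,\dots,X^5$.
2. Build a list $\mathcal V$ of starting points and a radius $\rho_0$, as described below.
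3. Run Retrain$(v,\rho_0,X^2)$ for every $v\in\mathcal V$.
4. Choose a result $v$ for which no $x\in X^3$ has $\tau/4\le\langle v,x\rangle\le3\tau/4$. Fix its sign so that $\langle v,x_+\rangle>0$.
5. Replace $v$ by Retrain$(v,2\tau,X^4)$.
6. Label $x\in X^5$ negative if $\langle v,x\rangle<\tau/2$. By linear programming, output a unit $\hat w$ with $\langle\hat w,x\rangle<0$ on these instances.

If a step is infeasible, the output is arbitrary.

**The starting points.** Let $C_1$ be a large constant. If $n\ge C_1dL$, find a unit $v_0$ with $\langle v_0,x\rangle>0$ on the positives other than $x_+$, and set $\theta_0=3\tau+C_1dL/(20n)$. Otherwise let $v_0$ be the top eigenvector of the second moment matrix of $X^1$, and set $\theta_0=\pi$.

If $T^{1/D}<300$, take $\mathcal V=\{\pm v_0\}$ and $\rho_0=\min(\theta_0,1/10)$. Otherwise tile the tangent space at $v_0$ with cubes of diameter $\delta=9\theta_0T^{-1/D}$. Take the centers of the cubes that meet the ball of radius $\theta_0$, and let $\mathcal V$ be their images under the exponential map of the sphere. Set $\rho_0=\max(\tau,\delta)$.

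## 4 Theoretical Results

We use three known facts.

**Lemma 1.**

(a) *(Blumer et al. 1989) Take $N\le e^L$ independent samples from any law on $\mathbb R^d$. With probability at least $0.99$, every halfspace or slab that contains no sample has mass at most $CdL/N$.*

(b) *(Vershynin 2012) Take $N\ge d$ independent samples of a vector with sub-Gaussian norm $O(1)$. With probability at least $0.99$, their second moment matrix is within $C\sqrt{d/N}$ of its mean in operator norm.*

(c) *(Talagrand 1996; Bobkov and Ledoux 2000) Let $\mu$ be $N(0,I_D/D)$ conditioned on a convex set. Every law $\nu$ has a coupling $(u_0,u_1)$ with $\mu$ such that $\mathbb E\|u_1-u_0\|^2\le2\,\mathrm{KL}(\nu\|\mu)/D$.*

The next lemma shows that one round halves the radius, however thin the margin is.

**Lemma 2.** *Let $\angle(v,w^*)\le\rho\le1/10$, and let the batch in (1) be independent of $v$. Then $\angle(v',w^*)\le\rho/2$, except with probability $\frac{Cd}{b}\left(\frac\rho{\tau^2}+\frac\tau{\rho^2}\right)$.*

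**Theorem 1.** *For every $T\ge1$, Algorithm 1 runs in time $T\cdot\mathrm{poly}(n,m,d)$. If*

$$m\ge CL^2\left(\frac d\tau+\frac{d^2}{\bar n\,\tau^2\,T^{1/D}}\right),\tag{2}$$

*then $\|\hat w-w^*\|\le CdL/m$ with probability at least $0.9$.*

For $\bar n\le d/\tau$, the proof also shows that the positives alone give error $O(dL/\bar n)$. Our lower bounds say when unlabeled data add essentially nothing to this. They start from the fact that a positive instance carries only $O(r)$ information about a target known to within angle $r$.

**Lemma 3.** *There is a universal $C_0$ with the following property. For each $0<r\le1/10$ there is a law $P_0$ such that $\int(dP_w/dP_0)^2\,dP_0\le e^{C_0r}$ whenever $\angle(w,e_1)\le2r$.*

A routine consequence is that the first term of (2) is needed, whatever the running time.

**Proposition 1.** *If $m\le D/(32\tau)$, then for every learner there is a target on which $\|\hat w-w^*\|\le cd/\bar n$ has probability at most $e^{-D/32}$.*

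Our main results concern the second term.

**Theorem 2.** *There is a universal $c>0$ such that the following holds. Suppose $\bar n\le cd/\tau$ and*

$$\bar n\cdot(M\log T)\cdot T^{1/D}\le c\,d^2/\tau^2.\tag{3}$$

*Then for every $(M,T)$-learner there are a target and a valid oracle for which $\|\hat w-w^*\|\le cd/\bar n$ has probability at most $1/10$.*

The proof builds on the correlation method of Feldman et al. (2017). Our oracle answers with the posterior mean given the positives. Dudeja and Hsu (2021) also treat estimation separately from testing, for tensor PCA. The feature we exploit is that positive instances impose convex constraints, so the posterior satisfies Lemma 1(c). This yields the full dependence on $d$.

**Theorem 3.** *There is a universal $c>0$ such that the following holds under Assumption 1. Let $n,m,1/\tau$ be polynomially bounded in $d$, with*

$$\bar n\,m\le\frac{c\,d^{3/2}}{\tau^2\sqrt{\log d}}.\tag{4}$$

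*Then for every polynomial-time learner there are targets $w^*=w^*(d)$ on which $\|\hat w-w^*\|\le cd/\bar n$ has probability $d^{-\omega(1)}$.*

The proof produces $Q_{w^*}$ exactly by passing Gaussian points through two filters. The first removes a periodic family of slabs with a random period. Under LWE, its decisions can be made to depend only on a short hash of $w^*$. The second is a nearly fair coin that repairs the density outside the true margin and reveals little.

We borrow the lossy LWE matrices of Goldwasser et al. (2010) and the passage from LWE to Gaussian data (Bruna et al. 2021; Gupte, Vafa, and Vaikuntanathan 2022). Rejection sampling with a varying period appears in Diakonikolas et al. (2022).

Table 1 collects the bounds.

*Table 1: Unlabeled instances needed to beat error $cd/\bar n$ when $\bar n\le cd/\tau$. Logarithms are omitted.*

| Budget | Sufficient | Necessary |
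|---|---|---|
| Unlimited | $d/\tau$ | $d/\tau$, for all learners |
| $T$ | $d/\tau+d^2/(\bar n\tau^2T^{1/D})$ | $d^2/(\bar n\tau^2T^{1/D})$, for SQ learners with $m=M\log T$ |
| Polynomial | $d^2/(\bar n\tau^2)$ | $d^{3/2}/(\bar n\tau^2)$, under LWE with polynomial parameters |

For example, let $\tau=d^{-3}$ and $n=d^2$. The positives give error about $1/d$. Exhaustive search improves this to $d^{-3}$ with about $d^4$ unlabeled instances. In polynomial time about $d^6$ suffice. SQ learners with polynomially many queries need about $d^6$, and under LWE all polynomial-time learners need about $d^{5.5}$.

Theorem 1 is stated for samples and Theorem 2 for queries, so they are compared through $m=M\log T$. Theorem 3 goes beyond Proposition 1 when $\bar n\ll\sqrt{d/\log d}\,/\tau$. The classifier $\mathrm{sign}\langle\hat w,x\rangle$ errs with probability at least $\angle(\hat w,w^*)/\pi-\tau$. Hence the lower bounds also hold for its misclassification error when $\tau\ll d/\bar n$.

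## 5 Conclusion

Under truncated Gaussians, re-training does not need a large positive margin. It needs $m$ above $d/\tau$ and $\bar n\,m\,T^{1/D}$ above $d^2/\tau^2$, up to logarithms. For $\bar n\le cd/\tau$, SQ learners cannot improve the second condition. Under LWE and for polynomial parameters, no polynomial-time learner can improve its dependence on $\bar n$, $m$ or $\tau$. It remains open whether a standard assumption can raise $d^{3/2}$ in Theorem 3 to $d^2$.

## Appendix

### A. Analysis of the algorithm

**Proof of Lemma 2.** Write $w^*=v\cos\theta+u\sin\theta$ with a unit $u\perp v$. Put $R=2\tau+4\rho$, $y=\langle v,x\rangle$ and $g(x)=y\mathbf 1\{|y|\le R\}(x-yv)$. Since $Gg=0$,

$$Q_{w^*}g=-G(g\mathbf 1_{S_{w^*}})/Z .$$

By symmetry this vector is parallel to $u$.

Under $G$, let $t=\langle w^*,x\rangle$. There is an independent standard normal $z$ with

$$y=t\cos\theta-z\sin\theta,\qquad\langle u,x\rangle=t\sin\theta+z\cos\theta .$$

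Thus $\mathbb E[y\langle u,x\rangle\mid t]=(t^2-1)\sin\theta\cos\theta$. Also $\int_0^\tau(1-t^2)\phi(t)\,dt=\tau\phi(\tau)$. Without the cutoff at $R$, the mean would therefore be $\lambda_\tau\sin\theta\cos\theta\,u$.

On $S_{w^*}$ we have $|y|\le\tau+\rho|z|$. There, $|y|>R$ forces $|z|>4$, $|y|\le2\rho|z|$ and $|\langle u,x\rangle|\le2|z|$. So the cutoff changes the mean by at most

$$4\rho\,\tau\phi(0)Z^{-1}\,\mathbb E[z^2;|z|>4]\le\lambda_\tau\rho/100 .$$

Next, $Q_{w^*}\|g\|^2\le dR^3$ and $\lambda_\tau\ge\tau/3$. By Chebyshev's inequality, the batch mean is within $\lambda_\tau\rho/5$ of $Q_{w^*}g$, except with the stated probability.

Finally, $|\tan\theta-\sin\theta\cos\theta|\le\rho/50$. Hence $v'$ is within $\rho/4$ of $v+u\tan\theta=w^*/\cos\theta$, and $\angle(v',w^*)\le\arcsin(\rho/4)\le\rho/2$. ∎

**Proof of Theorem 1.** We use nine events, each of probability at least $0.99$.

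*Starting points.* If $n\ge C_1dL$, Lemma 1(a) gives

$$\frac{\angle(v_0,w^*)}{2\pi}=G(\langle w^*,x\rangle>0\ge\langle v_0,x\rangle)\le0.4\tau+\frac{CdL}n .$$

For large $C_1$, this gives $\angle(v_0,w^*)\le\theta_0\le1/10$.

If $n<C_1dL$ and $T^{1/D}<300$, then (2) makes $m$ a large multiple of $d/\tau^2$. The second moment matrix of $Q_{w^*}$ is $I+\lambda_\tau w^*w^{*\top}$. By Lemma 1(b) and the Davis–Kahan inequality, one of $\pm v_0$ is within angle $1/10$ of $w^*$.

If $T^{1/D}\ge300$, the chosen cubes lie in a ball of radius $2\theta_0$. Comparing volumes shows that there are at most $(9\theta_0/\delta)^D=T$ of them. They can be listed coordinate by coordinate, which gives the running time. The exponential map is 1-Lipschitz, so some point of $\mathcal V$ is within angle $\delta$ of $w^*$.

In every case $\mathcal V$ contains a point within angle $\rho_0$ of $w^*$, and

$$\tau\le\rho_0\le\min\left\{\frac1{10},\ C\tau+\frac{CLd}{\bar nT^{1/D}}\right\}.$$

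*Re-training.* Follow that point through Step 3. There are $J\le CL$ rounds with geometrically decreasing radii. By Lemma 2 and (2), the total failure probability is at most

$$\frac{CdL}m\left(\frac{\rho_0}{\tau^2}+\frac L\tau\right)\le0.01 .$$

The result $v$ satisfies $\|v-w^*\|\le\tau/(20\sqrt L)$. A Gaussian tail bound then gives

$$|\langle v-w^*,x\rangle|<\tau/4\tag{5}$$

for all $x\in X^3$, except with probability $4me^{-12L}\le0.01$. So this $v$ passes the test of Step 4.

*Selection.* Let $v$ be any vector that passes, $S'$ its test slab, and $\theta=\angle(v,w^*)$. We have $G(S')\ge0.12\tau$. Lemma 1(a) and (2) give $G(S'\setminus S_{w^*})\le0.02\tau$. Bounding the bivariate normal density gives

$$0.1\tau\le G(S'\cap S_{w^*})\le\frac{\tau^2}{4\pi\sin\theta}.$$

Thus $v$ is within angle $2\tau$ of $w^*$ or $-w^*$. The independent instance $x_+$ picks the wrong sign with probability at most $\tau/(\pi p)\le0.01$.

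*Output.* The re-training argument applies to Step 5 and gives (5) on $X^5$. So all labels in Step 6 are correct. With probability $0.99$ there are at least $m/20$ true negatives in $X^5$. They are independent draws from $G(\cdot\mid\langle w^*,x\rangle\le0)$. Under that law the halfspace $\{\langle\hat w,x\rangle\ge0\}$ has mass $\angle(\hat w,w^*)/\pi$, and it contains none of them. Lemma 1(a) finishes the proof. ∎

### B. The information in positive instances

**Proof of Lemma 3.** Let $g(x)=\exp(-(\tau-x_1)_+/r)$ and $dP_0=g\,dG/Gg$. Then $Gg\le p+r\phi(0)\le p(1+r)$, and

$$\frac{dP_w}{dP_0}=\mathbf 1\{\langle w,x\rangle\ge\tau\}\,\frac{Gg}{p\,g(x)}.\tag{6}$$

The integral in the lemma is therefore at most $(1+r)P_w(1/g)$.

Let $\theta=\angle(w,e_1)$. Under $P_w$ we can write $x_1=(\tau+a)\cos\theta+z\sin\theta$. Here $a\ge0$ has density at most 1, and $z$ is an independent standard normal. Hence $\tau-x_1\le r(1+2|z|)-a/2$, which is positive only if $a<2r(1+2|z|)$. So

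$$P_w(1/g)\le1+2r\,\mathbb E\big[(1+2|z|)e^{1+2|z|}\big]=1+Cr.\qquad∎$$

From now on, fix $c_0\le10^{-5}$ with $C_0c_0\le1/32$, and put

$$r=c_0D/\bar n,\qquad\text{so that}\quad C_0nr\le D/32 .$$

The constant $c$ in the lower bounds is chosen small in terms of $c_0$.

**Proof of Proposition 1.** Let $s$ be uniform in $\{\pm1\}^D$, and take the target

$$w_s=\big(\sqrt{1-r^2},\ rs/\sqrt D\big).$$

Fix a vector $v$. If $\|v-w_s\|\le r/2$, then $s$ disagrees with the signs of the last $D$ coordinates of $v$ in at most $D/4$ places. By Hoeffding's inequality this has probability at most $e^{-D/8}$.

Suppose that for every $s$ in a set $\mathcal G$, the data have a likelihood ratio with second moment at most $e^{D/16}$, relative to one fixed law. Cauchy–Schwarz then gives, for every estimator,

$$\Pr\big(s\in\mathcal G,\ \|\hat w-w_s\|\le r/2\big)\le\big(e^{D/16}e^{-D/8}\big)^{1/2}=e^{-D/32}.\tag{7}$$

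Take the law $P_0^n\otimes G^m$. For every $s$ the second moment is at most $e^{C_0nr}Z^{-m}\le e^{D/32+m\tau}\le e^{D/16}$. ∎

### C. Proof of Theorem 2

**Step 1: the posterior.** Let $\mu_0$ be $N(0,I_D/D)$ conditioned on $\|u\|\le2$. Draw $u\sim\mu_0$ and take the target

$$w(u)=(1,ru)\big/\sqrt{1+r^2\|u\|^2}.$$

On this ball, $\angle(w(u),e_1)\le2r$ and

$$\tfrac r2\|u-u'\|\le\|w(u)-w(u')\|\le r\|u-u'\|.$$

We identify $u$ with $w(u)$. Given the positives $x_1,\dots,x_n$, the posterior is $\mu=\mu_0(\cdot\mid V)$, where

$$V=\Big\{u:\langle(1,ru),x_i\rangle\ge\tau\sqrt{1+r^2\|u\|^2}\ \text{ for all }i\Big\}.$$

This set is convex, so Lemma 1(c) applies to $\mu$.

By (6), the likelihood ratio of the positives against $P_0^n$ is $\mathbf 1_V(u)\Lambda$, where $\Lambda$ does not depend on $u$. Lemma 3 gives

$$\mathbb E\,\mu_0(V)^{-1/2}=P_0^n\big[\mu_0(V)^{1/2}\Lambda\big]\le\big(P_0^n[\mu_0(V)\Lambda^2]\big)^{1/2}\le e^{D/4}.$$

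Thus $\mu_0(V)\ge e^{-D}$, except with probability $e^{-D/4}$. Fix positives for which this holds.

The density of $\mu_0$ is at most $2(D/2\pi)^{D/2}$. A ball of radius $a$ has volume at most $(2\pi e/D)^{D/2}a^D$. The set $\{u:\|w(u)-v\|\le a\}$ has diameter at most $4a/r$. Together these give

$$\mu(\|w-v\|\le a)\le(40a/r)^D\qquad\text{for all }v\in\mathbb R^d,\ a>0.\tag{8}$$

**Step 2: conditioning barely moves the average slab.** Let $\bar s(x)=\mu(w:x\in S_w)$. For a set $\mathcal A$ of targets, define $\bar s_{\mathcal A}$ in the same way from $\mu_{\mathcal A}=\mu(\cdot\mid\mathcal A)$.

**Lemma 4.** *If $\mu(\mathcal A)\ge e^{-\ell}$ and $\ell\ge1$, then*

$$\|\bar s_{\mathcal A}-\bar s\|_{L^2(G)}^2\le C\,\frac{\tau^2}{r}\,\frac\ell D\,e^{\ell/D}.$$

*Proof.* Write $G(S_w\cap S_{w'})=K(\langle w,w'\rangle)$ and $\nu=\mu_{\mathcal A}-\mu$. The left side equals $\iint K\,d\nu\,d\nu$.

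By Mehler's formula, $K$ is a power series with nonnegative coefficients. All inner products here are nonnegative. For $\xi=\langle w,w'\rangle\in[0,1)$, the bivariate normal density gives

$$K(\xi)\le\frac{\tau^2}{2\pi\sqrt{1-\xi^2}}\le\frac{\tau^2}{\|w-w'\|}.\tag{9}$$

Put $\delta=re^{-\ell/D}/80$. By (8), both $\mu$ and $\mu_{\mathcal A}$ give each ball of radius $a$ mass at most $(a/2\delta)^D$. For either measure and any fixed $w$, integration by parts bounds the integral of $\|w-w'\|^{-1}$ over $\|w-w'\|\le\delta$ by $2^{1-D}/\delta$. Hence

$$\iint_{\|w-w'\|\le\delta}K\,d|\nu|\,d|\nu|\le8\cdot2^{-D}\tau^2/\delta.\tag{10}$$

By (9), the remaining pairs contribute at most $4\tau^2/\delta$. This proves the lemma when $\ell\ge D$.

Now let $\ell<D$, so that $cr\le\delta\le r$. Put $\xi_*=1-\delta^2/2$. Let $K_1$ equal $K$ on $[0,\xi_*]$, and equal its second-order Taylor polynomial at $\xi_*$ on $[\xi_*,1]$. All derivatives of $K$ are nonnegative on $[0,1)$, so

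$$0\le K-K_1\le K\,\mathbf 1\{\xi>\xi_*\}.$$

By (10), $K-K_1$ contributes at most $C\tau^2/(rD)$.

Nonnegativity of the derivatives also gives $K^{(i)}(\xi_*)(\delta^2/4)^i/i!\le K(1-\delta^2/4)\le C\tau^2/\delta$. Consequently, on $[0,1]$,

$$0\le K_1'\le C\tau^2r^{-3},\qquad0\le K_1''\le C\tau^2r^{-5}.$$

Let $F(u,u')=K_1(\langle w(u),w(u')\rangle)$. Move $u$ linearly from $u_0$ to $u_1$ in unit time, and separately move $u'$ from $u_0'$ to $u_1'$. The mixed derivative of $F$ is

$$K_1'\,\langle\dot w,\dot w'\rangle+K_1''\,\langle\dot w,w'\rangle\langle w,\dot w'\rangle .$$

Since $\dot w\perp w$, we have $|\langle\dot w,w'\rangle|=|\langle\dot w,w'-w\rangle|\le4r\|\dot w\|$. Likewise $|\langle w,\dot w'\rangle|\le4r\|\dot w'\|$. Also $\|\dot w\|\le r\|u_1-u_0\|$, and similarly for $\dot w'$. Therefore

$$|F(u_1,u_1')-F(u_1,u_0')-F(u_0,u_1')+F(u_0,u_0')|\le\frac{C\tau^2}r\|u_1-u_0\|\,\|u_1'-u_0'\|.$$

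Average this over two independent copies of the coupling of $\mu$ and $\mu_{\mathcal A}$ from Lemma 1(c). Since $\mathrm{KL}(\mu_{\mathcal A}\|\mu)\le\ell$, we obtain $\iint K_1\,d\nu\,d\nu\le C\tau^2\ell/(rD)$. ∎

**Step 3: few points lie in most slabs.** Let $\mathcal B=\{x:\bar s(x)>1/2\}$. We claim that

$$G(\mathcal B)\le C\tau^2/(rD).\tag{11}$$

Let $\mathcal E$ be a subspace of dimension at most $D/2$, and let $a\le r$. All targets lie within $2r$ of $e_1$. So those within distance $a$ of $\mathcal E$ are covered by $(5r/a)^{D/2}$ balls of radius $2a$. By (8), their mass is at most $(Ca/r)^{D/2}$. It follows that $\int\mathrm{dist}(w,\mathcal E)^{-1}d\mu\le C_2/r$ for a universal $C_2$.

Conditioning on one Gaussian projection at a time gives

$$G(S_{w_1}\cap\dots\cap S_{w_j})\le\prod_{i=1}^j\frac{\tau}{\mathrm{dist}(w_i,\mathrm{span}(w_1,\dots,w_{i-1}))}.$$

Take $j=\lfloor D/2\rfloor$ and average over independent $w_i\sim\mu$. Markov's inequality yields

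$$G(\mathcal B)\le2^j\,G(\bar s^{\,j})\le2\tau\,(2C_2\tau/r)^{j-1}.$$

The assumption $\bar n\le cd/\tau$ ensures $2C_2\tau/r\le1/2$, and (11) follows.

**Step 4: the oracle.** On a query $f$, the oracle answers $\bar a=\int Q_wf\,d\mu$ if this is valid, and answers exactly otherwise. We show that for each $f$, the answer $\bar a$ is invalid on a set of targets of $\mu$-mass at most $2/(100T)$.

Replacing $f$ by $1-f$ if necessary, assume $\bar a\le1/2$. Suppose $\bar a$ is invalid for $w$, and put $a=Q_wf$ and $\Delta=|a-\bar a|$. Then $\Delta>1/M$, and

$$\bar a/2\le\bar a(1-\bar a)\le a(1-a)+\Delta\le2M\Delta^2 .$$

Thus $\Delta\ge\zeta:=\max\{1/M,\sqrt{\bar a/(4M)}\}$.

Let $\mathcal A$ be either $\{w:Q_wf\ge\bar a+\zeta\}$ or $\{w:Q_wf\le\bar a-\zeta\}$, and suppose $\mu(\mathcal A)\ge1/(100T)$. Apply Lemma 4 with $\ell=\log(100T)$. For small $c$, (3) and (11) give

$$\|\bar s_{\mathcal A}-\bar s\|^2_{L^2(G)}\le\frac1{100M},\qquad G(\mathcal B)\le\frac1M .$$

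Since $Z\bar a=G(f(1-\bar s))$, we also have $Gf^2\le Gf\le G(\mathcal B)+2\bar a$. By Cauchy–Schwarz,

$$\zeta^2\le\frac{\big(G[f(\bar s_{\mathcal A}-\bar s)]\big)^2}{Z^2}\le\frac4{100M}\left(\frac1M+2\bar a\right)\le0.36\,\zeta^2 .$$

This contradiction proves the claim.

Now fix the learner's random bits and run it with the answer $\bar a$ to every query. Its queries and its output $v$ depend only on the positives. With posterior probability at least $0.98$ all these answers are valid, and then this run is the real one. By (8), $\mu(\|w-v\|\le r/80)\le2^{-D}$.

The success probability, averaged over the prior, is therefore at most $0.02+2^{-D}+e^{-D/4}\le0.1$. Some target does no better than the average. ∎

### D. Proof of Theorem 3

We first construct the two filters. Write $\{u\}$ for the fractional part of $u$.

**Lemma 5.** *Let $\Gamma\tau\le1/20$, let $\omega$ be uniform on $[\Gamma,2\Gamma]$, and put $\kappa(t)=\Pr(\{\omega t\}<\omega\tau)$ and $\kappa_0=3\Gamma\tau/2$. Then $\kappa=1$ on $(0,\tau)$. There is an efficiently computable $\epsilon:\mathbb R\to[-1,1]$ such that*

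$$(1-\kappa(t))(1+\epsilon(t))=1-\kappa_0\ \text{ for }t\notin[0,\tau],\qquad\int\epsilon^2\phi\le25\,\Gamma\tau^2 .$$

*Proof.* The first claim holds because $\omega\tau<1$. Let $\psi(u)=\{u\}-1/2$. Then

$$\mathbf 1\{\{\omega t\}<\omega\tau\}=\lfloor\omega t\rfloor-\lfloor\omega(t-\tau)\rfloor=\omega\tau-\psi(\omega t)+\psi(\omega(t-\tau)).$$

An antiderivative of $\psi$ is $\Psi(u)=(\{u\}^2-\{u\})/2\in[-1/8,0]$. Averaging over $\omega$ gives

$$\kappa(t)=\kappa_0-f(\Gamma t)+f(\Gamma t-\Gamma\tau),\qquad f(u)=\frac{\Psi(2u)-\Psi(u)}u .$$

The function $f$ is locally Lipschitz away from 0. For $0<|u|<1/2$ we have $f'=3/2$. For almost every $|u|>1/2$ we have $|f'|\le\frac3{2|u|}+\frac1{8u^2}\le\frac2{|u|}$. So $|f'|\le4$ and $\int f'^2\le32$.

For $t\notin[0,\tau]$, the interval $[\Gamma t-\Gamma\tau,\Gamma t]$ avoids 0. Hence $|\kappa(t)-\kappa_0|\le4\Gamma\tau\le0.2$ and $\kappa(t)\le0.275$. Cauchy–Schwarz and Fubini give

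$$\int_{t\notin[0,\tau]}(\kappa-\kappa_0)^2\,dt\le\Gamma\tau\int\!\!\int_{\Gamma t-\Gamma\tau}^{\Gamma t}f'(u)^2\,du\,dt\le32\,\Gamma\tau^2 .$$

Take $\epsilon=(\kappa-\kappa_0)/(1-\kappa)$ outside $[0,\tau]$, and $\epsilon=0$ on it. ∎

**Parameters.** Use the random target $w_s$ of Appendix B. Suppose a polynomial-time learner comes within $r/2$ of it with probability at least $\delta=d^{-O(1)}$, for infinitely many $d$. We derive a contradiction for large such $d$.

Put $\Gamma=\sqrt{D\log d}/r$. For small $c$, (4) gives $m\Gamma\tau^2\le c_0D$. The proof of Proposition 1 forces $m\tau>D/32$. Hence $\Gamma\tau\le32c_0\le1/20$, and Lemma 5 applies. Set

$$N=\left\lceil\frac{8c_0D}{\Gamma\tau^2}\right\rceil,\qquad\eta=\frac\delta{16N},\qquad\alpha=\frac\eta D,\qquad k=\lceil\sqrt d\rceil,$$

and let $q$ be the least prime above $2\sqrt k/\alpha$. Then $N\ge\max(8m,c_0D)$ and $N\Gamma\tau^2\le9c_0D$. Both $N$ and $q$ are polynomial in $k$.

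**The sampler.** Let $\phi_\sigma$ be the density of $N(0,\sigma^2)$, and let $\vartheta_\sigma(a)=\sum_{j\in\mathbb Z}\phi_\sigma(a+j)$. Poisson summation gives $\vartheta_\sigma\le1+3d^{-19}$ for $\sigma\ge\sqrt{\log d}$.

Given $A\in[0,1)^{N\times D}$, draw a uniform $s\in\{\pm1\}^D$. Then process each row $a$ independently.

1. Draw $\omega$ uniformly from $[\Gamma,2\Gamma]$, and put $\sigma=\omega r/\sqrt D\ge\sqrt{\log d}$. For each $j$, draw $y_j\in a_j+\mathbb Z$ with probability $\phi_\sigma(y_j)/\vartheta_\sigma(a_j)$. Put $x=(z,y/\sigma)$ with $z\sim N(0,1)$. Declare the row *live* with probability $\frac12\prod_j\vartheta_\sigma(a_j)\le1$.
2. Put $t=\langle w_s,x\rangle$ and $U=\mathbf 1\{\{\omega t\}\ge\omega\tau\}$.
3. Draw $W\sim\mathrm{Bernoulli}((1+\epsilon(t))/2)$. Keep $x$ if the row is live and $U=W=1$.

Step 1 does not use $s$. Because $s$ is an integer vector,

$$\omega t\equiv\omega\sqrt{1-r^2}\,z+\langle s,a\rangle\pmod 1.\tag{12}$$

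**The test.** Draw $n$ positives from $P_{w_s}$. Accept $A$ if all of the following hold.

- (i) At least $m$ points are kept, and the learner, given the positives and the first $m$ kept points, outputs a vector within $r/2$ of $w_s$.
- (ii) The sum of $\epsilon(t_i)^2$ over live rows is at most $D/32$.
- (iii) For each live row, $\omega_it_i$ is farther than $\eta$ from both $\mathbb Z$ and $\omega_i\tau+\mathbb Z$.

The test knows $s$, so it has polynomial size.

**Uniform $A$.** Given $\omega$, the joint density of $y$ and the event "live" is $\frac12\prod_j\phi_\sigma(y_j)$. So a row is live with probability $1/2$, and then $x\sim G$ independently of $\omega$.

By Lemma 5, a live point is kept with probability 0 inside $S_{w_s}$, and with probability $(1-\kappa_0)/2$ almost everywhere outside. The kept points are thus independent, with law exactly $Q_{w_s}$.

Each row is kept with probability $Z(1-\kappa_0)/4\ge1/5$. Hence at least $N/8\ge m$ rows are kept, except with probability $e^{-\Omega(D)}$.

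The sum in (ii) has independent terms in $[0,1]$, and its mean is at most $25N\Gamma\tau^2\le D/64$. So (ii) fails with probability $e^{-\Omega(D)}$. Given $\omega$, the density of $\omega t \bmod 1$ on a live row is at most 2. So (iii) fails with probability at most $8N\eta=\delta/2$.

The test therefore accepts with probability at least $\delta/2-e^{-\Omega(D)}$.

**Lossy $A$.** Now let $A=BH/q+E \bmod 1$. Here $B\in\mathbb Z_q^{N\times k}$ and $H\in\mathbb Z_q^{k\times D}$ are uniform, and $E$ has independent $N(0,\alpha^2/2\pi)$ entries. Write $b_i$ and $E_i$ for the rows. Except with probability $2Ne^{-\pi D}$, we have $|\langle s,E_i\rangle|\le\eta$ for all $i$.

For $h\in\mathbb Z_q^k$, define

$$U_i^h=\mathbf 1\Big\{\big\{\omega_i\sqrt{1-r^2}\,z_i+\langle b_i,h\rangle/q\big\}\ge\omega_i\tau\Big\}.$$

By (12), the noise bound and (iii) imply that $U_i=U_i^h$ on all live rows for $h=Hs \bmod q$.

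Condition on $B,H,E$ and on all randomness of Step 1. The vector $s$ is still uniform, and (ii) now says that $s$ lies in a fixed set $\mathcal G$.

Fix any $h$. Let $\hat w^h$ be the learner's output when $U_i^h$ replaces $U_i$, with a fixed default if too few points are kept. This is an estimator based only on the positives and the coins $W_i$ of live rows. Compare these data with $P_0^n$ and independent fair coins. For $s\in\mathcal G$, the likelihood ratio has second moment at most

$$e^{C_0nr}\prod_{i\text{ live}}\big(1+\epsilon(t_i)^2\big)\le e^{D/16}.$$

By (7), the event that $s\in\mathcal G$ and $\|\hat w^h-w_s\|\le r/2$ has probability at most $e^{-D/32}$. Take a union bound over $h$. Since $k\log q=o(D)$, the test accepts with probability at most

$$q^ke^{-D/32}+2Ne^{-\pi D}=e^{-\Omega(D)}.$$

**Conclusion.** The test distinguishes uniform from lossy $A$ with advantage at least $\delta/3$. Each column of the lossy matrix consists of $N$ LWE samples, with public matrix $B$ and its own independent secret. Replacing the columns by uniform ones, one at a time, gives an LWE distinguisher with advantage at least $\delta/(3D)=k^{-O(1)}$ for infinitely many $k$. This contradicts Assumption 1.

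The learner's success probability, averaged over $s$, is therefore $d^{-\omega(1)}$. For each $d$, some $w_s$ does no better than the average. ∎

## References

Awasthi, P.; Balcan, M.-F.; and Long, P. M. 2017. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM* 63(6).

Azar, E., and Nadler, B. 2024. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. In *NeurIPS*.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4).

Bobkov, S. G., and Ledoux, M. 2000. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10.

Bruna, J.; Regev, O.; Song, M. J.; and Tang, Y. 2021. Continuous LWE. In *STOC*.

Denis, F. 1998. PAC learning from positive statistical queries. In *ALT*.

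Diakonikolas, I.; Kane, D. M.; Manurangsi, P.; and Ren, L. 2022. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

Diakonikolas, I.; Diakonikolas, J.; Kane, D. M.; Wang, P.; and Zarifis, N. 2023. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

Diakonikolas, I.; Gao, C.; Kane, D. M.; Lafferty, J.; and Pensia, A. 2025. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

Diakonikolas, I.; Iakovidis, G.; Kane, D. M.; and Ma, M. 2026. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.

Dudeja, R., and Hsu, D. 2021. Statistical query lower bounds for tensor PCA. *Journal of Machine Learning Research* 22.

Elkan, C., and Noto, K. 2008. Learning classifiers from only positive and unlabeled data. In *SIGKDD*.

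Feldman, V.; Grigorescu, E.; Reyzin, L.; Vempala, S.; and Xiao, Y. 2017. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* 64(2).

Goldwasser, S.; Kalai, Y.; Peikert, C.; and Vaikuntanathan, V. 2010. Robustness of the learning with errors assumption. In *ICS*.

Gong, T.; Wang, G.; Ye, J.; Xu, Z.; and Lin, M. 2018. Margin based PU learning. In *AAAI*.

Gupte, A.; Vafa, N.; and Vaikuntanathan, V. 2022. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. arXiv:2204.02550.

Liu, H.; Sridharan, D. N.; Steurer, D.; and Wiedmer, M. 2026. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.

Niu, G.; du Plessis, M.; Sakai, T.; Ma, Y.; and Sugiyama, M. 2016. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *NIPS*.

Ohzeki, M. 2015. Statistical-mechanical analysis of pre-training and fine tuning in deep learning. *Journal of the Physical Society of Japan* 84.

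Oymak, S., and Gulcu, T. C. 2020. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.

Regev, O. 2009. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56(6).

Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6.

Vershynin, R. 2012. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.
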